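\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{\bf The Price of Matching the Oracle Ensemble Estimator in Adaptive Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhan, Fu and Kang (2021) estimate the treatment effect in an adaptive trial by learning the weights that best combine the stage-wise means. Their benchmark is the oracle combination, whose weights depend on the unknown effect. We determine how close any estimator can come to this benchmark in the worst case. Consider normal outcomes with known variance, a fixed number $K\ge2$ of nonempty stages, and at most $n$ observations. In the least favorable design, the minimax ratio of mean squared error (MSE) to oracle MSE is
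\[
\{2-2^{2-K}+o(1)\}\log\log n .
\]
The constant is $2$ when the number of stages is unrestricted. The lower bound covers all estimators, including those that know the design. For two stages it is attained by the threshold rule of Zhan, Fu and Kang, with very unequal second-stage sizes. Explicit estimators give the matching upper bounds, whereas plugging either base estimator into the optimal weight can lose a power of $n$. For a binary endpoint with variance bounded away from zero, we prove the same lower bound and an upper bound of the same order.
\end{abstract}

\section{Introduction}

Weighting by inverse variance is the classical way to combine uncorrelated unbiased estimators. In a clinical trial whose stage sizes depend on accumulated data, the stage-wise means remain unbiased and uncorrelated, so every fixed weighted average of them is unbiased \citep{brannath,robertson}. The best weights depend on the unknown treatment effect. \citet{zhan} approximate the optimal weight function by a neural network and evaluate it at a pilot estimate. Their Theorem 1 bounds the resulting MSE by the MSE of the oracle combination plus a remainder. \citet{lavancier} show that such averages behave asymptotically like the oracle when the MSE matrix can be estimated consistently.

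However, the optimal weight in an adaptive trial can change substantially within one standard error, and these upper bounds do not say whether the oracle is then within reach. The lower bounds we know of address other questions. \citet{tarima} give Cram\'er--Rao inequalities that involve the bias of the estimator. \citet{shin} and \citet{kirichenko} obtain iterated logarithms for the loss normalized by the realized sample size. Their effect comes from the law of the iterated logarithm and needs an unbounded number of looks: with $K$ stages and unit variance, the normalized risk of the sample mean is at most $K$.

In this article, we find the worst-case price of not knowing the oracle weights, with its exact leading constant for normal outcomes with known variance. The price is unbounded already with one interim analysis. It is asymptotically $\log\log n$ for two stages, $\frac32\log\log n$ for three, and $2\log\log n$ for arbitrarily many. Hence no choice of network, pilot or estimator can keep the remainder of \citet{zhan} below a fixed multiple of the oracle MSE for all designs.

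We use several earlier ideas. The lower bound is a two-point argument with unequal risks, in the tradition of \citet{lepski} and \citet{brown}. Its design exploits the fact that each stage can reduce the distance to a boundary to about its square root, as in \citet{bartroff}. Our estimators intersect confidence sets in the manner of \citet{lepski} and \citet{goldenshluger}. They first screen the parameter by a likelihood conditional on the sample size, a device used for conditional estimation by \citet{broberg}.

Section \ref{sec:oracle} defines the oracle and its price. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:upper} constructs estimators that attain it. Section \ref{sec:trial} treats plug-in estimators and binary endpoints, and Section \ref{sec:disc} discusses the scope of the results. Proofs are in the appendices.

\section{The oracle ensemble estimator}\label{sec:oracle}

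Unless stated otherwise, we work under the following conditions.
\begin{enumerate}
\item[A.1] The outcomes $X_1,X_2,\ldots$ are independent $\mathcal N(\theta,1)$, with $\theta$ in a nonempty open interval $\Theta\subseteq\mathbb R$.
\item[A.2] There are $K$ stages. Stage $j$ consists of the next $n_j\ge1$ outcomes, where $n_j$ is a pre-specified function of the outcomes of earlier stages.
\item[A.3] With $N_j=n_1+\cdots+n_j$, the total size $N=N_K$ is at most $n$.
\end{enumerate}
{\bf Remarks:} In a two-arm trial, $X_s$ is the standardized difference within the $s$th pair of patients. We write $S_s=X_1+\cdots+X_s$, and throughout
\[
L=\log n,\qquad \ell=\log\log n,\qquad \kappa_K=2-2^{2-K},\qquad\kappa_\infty=2 .
\]
Limits are taken as $n\to\infty$.

Let $\Delta_j$ be the mean of stage $j$. The variable $Z_j=\sqrt{n_j}(\Delta_j-\theta)$ is standard normal and independent of the earlier stages. So the $\Delta_j$ are unbiased and uncorrelated, with variances $v_j(\theta)=E_\theta(1/n_j)$. Among combinations $\sum_jw_j\Delta_j$ with nonrandom weights summing to one, the smallest MSE and the weights that attain it are
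\begin{equation}\label{eq:oracle}
r(\theta)=\Big\{\sum_{j=1}^K 1/v_j(\theta)\Big\}^{-1},\qquad w_j(\theta)=r(\theta)/v_j(\theta).
\end{equation}
For $K=2$ this is the oracle of \citet[Section 6]{zhan}, whose base estimators $T_1=(\Delta_1+\Delta_2)/2$ and $T_2=\Delta_1$ generate the same combinations. We define the price of the oracle as
\begin{equation}\label{eq:price}
\rho_K(n)=\sup_{\text{designs}}\ \inf_U\ \sup_{\theta\in\Theta}\frac{E_\theta(U-\theta)^2}{r(\theta)},\qquad \rho_\infty(n)=\max_{K\le n}\rho_K(n).
\end{equation}
The first supremum is over designs satisfying A.2 and A.3. The estimator $U$ may depend on the design and on all observed outcomes.

We also use a stronger benchmark. For any stopping time $1\le N\le n$, call $h_1,h_2,\ldots$ \emph{predictable weights} if $h_s$ is a function of $X_1,\ldots,X_{s-1}$, $h_s=0$ for $s>N$, and $\sum_sh_s=1$. They may depend on $\theta$. Put $Q=\sum_sh_s^2$, so that $Q\ge1/N$. If $E_\theta Q$ is finite, it is the MSE of $\sum_sh_sX_s$. Taking $h_s=w_j/n_j$ in stage $j$ gives $E_\theta Q=r(\theta)$. In particular $r(\theta)\ge E_\theta(1/N)$.

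\section{A lower bound for all estimators}\label{sec:lower}

\subsection{A least favorable design}\label{sec:design}

Fix $K\ge2$ and $\theta_0\in\Theta$, and for large $n$ put
\[
\delta=n^{-1/8},\qquad\theta_1=\theta_0-\delta,\qquad\epsilon_n=\ell^{-1/4},\qquad\mu^2=(\kappa_K-4\epsilon_n)\ell .
\]
The log likelihood ratio of $\theta_0$ to $\theta_1$ after stage $j$ is $\Lambda_j=\delta(S_{N_j}-N_j\theta_0)+\delta^2N_j/2$, with $\Lambda_0=0$. The design steers $\Lambda_j$ toward $L/2$. Let $g_j=L/2-\Lambda_j$ and $b_j=L^{2^{-j}}$. Say that the trial is \emph{on track at $j$} if $b_i/2\le g_i\le b_i$ for all $i\le j$. It is always on track at $0$.

For $j\le K-1$, take $n_j=\lceil2g_{j-1}/\delta^2\rceil$ if the trial is on track at $j-1$, and $n_j=n_1$ otherwise. Let $A$ be the event that it is on track at $K-2$ and $g_{K-1}<0$. Take
\[
n_K=\lceil\mu^2/\delta^2\rceil\ \text{ on }A,\qquad n_K=\lfloor n/2\rfloor\ \text{ otherwise.}
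\]
Then $N\le n/2+O(Ln^{1/4})\le n$. For $K=2$ the design has the form
\begin{equation}\label{eq:rule}
n_2=n_{min}\ \text{ if }\Delta_1>\theta_{min},\qquad n_2=n_{max}\ \text{ otherwise,}
\end{equation}
which is the reassessment rule of \citet{zhan}.

\subsection{The lower bound}

\begin{thm}\label{thm:lower}
Under A.1, for each fixed $K\ge2$, the design of Section \ref{sec:design} satisfies
\[
\inf_U\max_{\theta\in\{\theta_0,\theta_1\}}\frac{E_\theta(U-\theta)^2}{\min\{v_1(\theta),v_K(\theta)\}}\ge\{\kappa_K-o(1)\}\log\log n .
\]
\end{thm}

Since $r\le\min(v_1,v_K)$, this bounds $\rho_K(n)$ from below. It also shows that no estimator can stay within a constant factor of the better of $\Delta_1$ and $\Delta_K$.

The proof is in Appendix A. Under $\theta_1$, the variance of $\Delta_K$ comes almost entirely from the rare event $A$. An estimator must therefore be accurate on $A$, where the earlier stages point to $\theta_0$. It can do so only by overruling those stages when the small last stage disagrees with them, and this is costly under $\theta_0$. Additional stages bring $\Lambda_{K-1}$ closer to its target and raise that cost.

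\section{Point estimation of $\theta$}\label{sec:upper}

\subsection{Construct the estimators}\label{sec:construct}

Fix $\epsilon\in(0,1)$. We define $U_K$ for a fixed number of stages and $U_\infty$ for an arbitrary stopping time $1\le N\le n$. Let $M=N_{K-1}$ in the first case and $M=N$ in the second. In both cases the first $M$ outcomes determine $N$.

We begin by screening the parameter. For $m=1,2,4,\ldots$ and $t\in\mathbb R$, let
\[
D_m=\{m/2<N\le m\},\qquad p_m(t)=\max\{P_t(D_m),1/n\}.
\]
The functions $p_m$ depend only on the design and can be tabulated before the trial. On $D_m$, set
\[
F(t)=\frac{\exp(tS_M-t^2M/2)}{p_m(t)},\qquad I=\big\{t:|t-S_N/N|\le3\sqrt{L/N}\big\},
\]
\[
C=\big\{t\in I:F(t)\ge L^{-3}\max\nolimits_IF\big\}.
\]
Since $F$ is continuous, $C$ is compact and nonempty. We then select a point of $C$ that agrees with as much of the most recent data as possible.

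\emph{The estimator $U_K$.} Put $\lambda^2=(\kappa_K+\epsilon)\ell$ and $G_i(t)=\sum_{j=i}^Kn_j(\Delta_j-t)^2$. Let $J$ be the smallest $i$ with $\min_CG_i\le\lambda^2$, or $J=K$ if there is none. Then $U_K$ is the smallest minimizer of $G_J$ over $C$.

\emph{The estimator $U_\infty$.} Put $\lambda^2=(2+\epsilon)\ell$, and let $\bar X_k$ be the mean of the \emph{last} $k$ outcomes. For $0\le k\le N$ let
\[
C_k=\big\{t\in C:|t-\bar X_i|\le\lambda/\sqrt i\ \text{ for all integers $i$ with }N/L\le i\le k\big\}.
\]
Then $U_\infty$ is the smallest point of the last nonempty set among $C=C_0\supseteq\cdots\supseteq C_N$.

\subsection{Mean squared error}

\begin{thm}\label{thm:upper}
Assume A.1 and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] For fixed $K\ge2$ and every design satisfying A.2 and A.3,
\[
E_\theta(U_K-\theta)^2\le\{\kappa_K+\epsilon+o(1)\}(\log\log n)\,r(\theta).
\]
\item[(ii)] For every stopping time $1\le N\le n$ and all predictable weights,
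\[
E_\theta(U_\infty-\theta)^2\le\{2+\epsilon+o(1)\}(\log\log n)\,E_\theta Q .
\]
\end{enumerate}
The $o(1)$ terms are uniform in $\theta$, the design and the weights.
\end{thm}

The proof is in Appendices B--D. A large error requires two things at once: the recent data must reject $\theta$, and $C$ must contain a distant competitor. The second requirement confines a maximized log likelihood ratio to a band of width $O(\ell)$. The constant $\kappa_K$ reflects how accurately $K-1$ stages can aim at that band.

Letting $\epsilon\downarrow0$ in Theorem \ref{thm:upper} and combining it with Theorem \ref{thm:lower} gives the main result. For $\rho_\infty$, we apply Theorem \ref{thm:lower} with arbitrarily large fixed $K$.

\begin{coro}\label{cor:main}
Under A.1--A.3, for each fixed $K\ge2$,
\[
\lim_{n\to\infty}\frac{\rho_K(n)}{\log\log n}=2-2^{2-K},\qquad\text{and}\qquad\lim_{n\to\infty}\frac{\rho_\infty(n)}{\log\log n}=2 .
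\]
\end{coro}

\section{Trials with sample size reassessment}\label{sec:trial}

\subsection{Plug-in weights and the sample mean}

With a network that reproduces the optimal weight exactly, the ensemble estimator of \citet{zhan} is $U^T=w_1(T)\Delta_1+w_2(T)\Delta_2$, where the pilot $T$ is a base estimator. The next result, proved in Appendix E, shows that neither pilot attains the optimal worst-case order. Nor does the sample mean.

\begin{prop}\label{prop:plug}
Assume A.1 with $\Theta=\mathbb R$, and the rule (\ref{eq:rule}).
\begin{enumerate}
\item[(i)] Let $n_1=n_{max}=Vn_{min}$ with $V\ge25$. At $\theta=\theta_{min}$, the MSE of $U^{T_1}$ is at least $Vr(\theta)/500$. Here $V$ can be as large as $\lfloor n/2\rfloor$.
\item[(ii)] Let $n_1=n_{min}=1$ and $n_{max}=n-1$. At $\theta=\theta_{min}-\sqrt L$, the MSE of $U^{T_2}$ is at least $n^{1/6-o(1)}r(\theta)$, and that of $S_N/N$ is at least $\{1/4-o(1)\}(\log n)\,r(\theta)$.
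\end{enumerate}
\end{prop}

\subsection{Binary endpoints}

The case study of \citet{zhan}, based on the Adaptive COVID-19 Treatment Trial, has a binary endpoint. Suppose that each observation is a pair of independent Bernoulli responses with rates $\pi_1$ and $\pi_2$. Let $X_s$ be the second response minus the first, with mean $\theta=\pi_2-\pi_1$ and variance $\sigma^2$. We take their parameter region, $\pi_1\in(0.2,0.7)$ and $\theta\in(-0.2,0.3)$, on which $\sigma^2\ge0.16$. The stage-wise variances are now $v_j=\sigma^2E(1/n_j)$. Define $\rho^{bin}_K(n)$ by (\ref{eq:oracle}) and (\ref{eq:price}), with the inner supremum over this region.

\begin{prop}\label{prop:bin}
There is an absolute constant $c$ such that, for each fixed $K\in\{2,3,\ldots,\infty\}$ and large $n$,
\[
\{\kappa_K-o(1)\}\log\log n\le\rho_K^{bin}(n)\le c\log\log n .
\]
The upper bound holds for $U_\infty$ with $C$ replaced by $I$ and $\lambda^2=72\ell$.
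\end{prop}

The proof is in Appendix E. This last estimator needs no training, no estimate of $\pi_1$, and no knowledge of the design beyond $n$.

\section{Discussion}\label{sec:disc}

Our results limit improvements of the ensemble method from both sides. A guarantee that holds for all designs must lose a factor of order $\log\log n$ against the oracle. That factor is attainable, and it replaces a worst-case loss that is polynomial in $n$ for the plug-in estimators above. With normal outcomes, it costs asymptotically only twice as much to allow any number of stages and to compete with all predictable weights.

There are some limitations. The results are asymptotic and concern the worst design. The least favorable designs have very unequal stage sizes, so they do not conflict with the gains that \citet{zhan} report for second-stage sizes of 50 and 250. Our estimators need not be unbiased, and their thresholds are not tuned for small trials. For binary endpoints we have determined the order of the price but not its constant.

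\appendix
\section*{Supplemental Materials}

Throughout, $n$ is large. Constants $c$ and implied constants depend at most on $\epsilon$ and, where it is fixed, on $K$. We write $E(Y;B)=E(Y1_B)$, and $\mathcal G_j$ for the $\sigma$-field of the first $j$ stages.

\section{Proof of Theorem \ref{thm:lower}}

Write $P_0,P_1$ for the laws under $\theta_0,\theta_1$. Put $u_j=\delta^2n_j$ and $\alpha=2^{1-K}$, so that $\kappa_K=2(1-\alpha)$. Given $\mathcal G_{j-1}$,
\begin{equation}\label{eq:inc}
\Lambda_j-\Lambda_{j-1}\sim\mathcal N(u_j/2,u_j)\text{ under }P_0,\qquad \Lambda_j-\Lambda_{j-1}\sim\mathcal N(-u_j/2,u_j)\text{ under }P_1 .
\end{equation}
Suppose that $j\le K-1$ and the trial is on track at $j-1$. Under $P_0$, $g_j$ is then conditionally normal with mean $O(\delta^2)$ and variance in $[b_j^2,3b_j^2]$. Its density is at least $c/b_j$ on $[-b_j,b_j]$. So the trial is on track at $K-2$ with probability bounded away from zero. Since $b_{K-1}=L^\alpha$, we get $P_0(A,\,g_{K-1}\ge-1)\ge cL^{-\alpha}$. Hence
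\begin{equation}\label{eq:PA}
P_1(A)=E_0(e^{-\Lambda_{K-1}};A)\ge c\,e^{-L/2}L^{-\alpha}.
\end{equation}
In particular $\delta^2P_1(A)\ge cn^{-3/4}/L$, and so
\begin{equation}\label{eq:vs}
v_1(\theta_0)\le\frac{\delta^2}L,\qquad v_K(\theta_1)\le\frac{\delta^2P_1(A)}{\mu^2}+\frac3n=\{1+o(1)\}\frac{\delta^2P_1(A)}{\mu^2}.
\end{equation}

Let $U$ be any estimator. If $E_0(U-\theta_0)^2>\mu^2v_1(\theta_0)$, there is nothing to prove. Otherwise the event $B=\{|U-\theta_0|>\epsilon_n\delta\}$ has $P_0(B)\le\mu^2/(\epsilon_n^2L)$. Put $y=(1-\alpha-\epsilon_n)\ell=\mu^2/2+\epsilon_n\ell$. A change of measure and (\ref{eq:PA}) give
\[
P_1(B,\ \Lambda_K\ge L/2-y)\le e^{y-L/2}P_0(B)=O(\mu^2\epsilon_n^{-2}L^{-\epsilon_n})P_1(A)=o(1)P_1(A).
\]
On $A$ we have $\Lambda_{K-1}>L/2$ and $u_K=\mu^2+O(\delta^2)$. Since $\epsilon_n\ell/\mu\to\infty$, (\ref{eq:inc}) gives
\[
P_1(A,\ \Lambda_K<L/2-y)\le P_1(A,\ \Lambda_K-\Lambda_{K-1}<-y)=o(1)P_1(A).
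\]
Thus $P_1(A\setminus B)=\{1-o(1)\}P_1(A)$, uniformly in $U$. Outside $B$ we have $|U-\theta_1|\ge(1-\epsilon_n)\delta$. By (\ref{eq:vs}),
\[
E_1(U-\theta_1)^2\ge\{1-o(1)\}\delta^2P_1(A)\ge\{1-o(1)\}\mu^2v_K(\theta_1).
\]
Since $\mu^2=\{\kappa_K-o(1)\}\ell$, the theorem follows. \qed

\section{The screening step}

Fix $\theta$ and drop it from $E$, $P$, $r$, $v_j$ and $w_j$. An \emph{$a$-envelope} is a function
\[
H(s,x)=\max_{a\le u\le2a}\{ux-u^2s/2+f(u)\}
\]
with $a>0$ and $f$ continuous. For $z\ge0$ it satisfies
\begin{equation}\label{eq:env}
az\le H(s,x+z)-H(s,x)\le2az,\qquad a^2z/2\le H(s,x)-H(s+z,x)\le2a^2z .
\end{equation}
For $\nu=\pm1$, let $H_{a,m,\nu}$ be the $a$-envelope with $f(u)=\log\{p_m(\theta)/p_m(\theta+\nu u)\}$.

\begin{lem}\label{lem:screen}
There is an event $\Omega$ with the following properties. Let $U$ be any estimator with values in $C$, and let $d=|U-\theta|$.
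\begin{enumerate}
\item[(a)] On $\Omega$, $\theta\in C$ and $Nd^2\le36L$.
\item[(b)] On $\Omega\cap D_m\cap\{a<\nu(U-\theta)\le2a\}$, $|H_{a,m,\nu}(M,\nu(S_M-M\theta))|\le3\ell$.
\item[(c)] $E(d^2;\Omega^c)=O(1/L)E(1/N)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\zeta=\max_{1\le s\le n}|S_s-s\theta|/\sqrt s$ and $I'=\{t:|t-\theta|\le12\sqrt{L/N}\}$. Define
\[
\Omega_0=\{\zeta\le3\sqrt L\},\qquad\Omega=\Omega_0\cap\{\max\nolimits_{I'}F\le L^3F(\theta)\}.
\]
On $\Omega_0$ we have $\theta\in I\subseteq I'$, which gives (a). The envelope in (b) equals $\max_{a\le u\le2a}\log\{F(\theta+\nu u)/F(\theta)\}$. It is at least $-3\ell$ because $U\in C$ and $\theta\in I$. It is at most $3\ell$ because $2a<2d\le12\sqrt{L/N}$.

For (c), note that $d\le2\zeta$ outside $\Omega_0$. A union bound over $s$ gives $E(d^2;\Omega_0^c)=O(n^{-3})$. To treat $\Omega_0\setminus\Omega$, let
\[
R=\exp\{u(S_M-Mt)-u^2M/2\}
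\]
be the likelihood ratio of $t+u$ to $t$ for the first $M$ outcomes. These outcomes determine $D_m$, so $P_{t+u}(D_m)=E_t(R;D_m)$. Two consequences follow. First,
\begin{equation}\label{eq:evalue}
E\{F(t)/F(\theta);D_m\}=P_t(D_m)\,p_m(\theta)/p_m(t)\le p_m(\theta)\quad\text{for every }t.
\end{equation}
Second, $E_t(R^L;D_m)\le e^{L^2u^2m/2}$, so H\"older's inequality gives
\[
P_{t+u}(D_m)\le P_t(D_m)^{1-1/L}e^{Lu^2m/2}.
\]
Since $p_m\ge e^{-L}$, the function $\log p_m$ varies by at most $3/2$ over a distance $(mL)^{-1/2}$.

On $\Omega_0\cap D_m$ we also have $|S_M-Mt|\le15\sqrt{mL}$ for $t\in I'$. So within $I'$, $\log F$ varies by at most $17$ over the same distance. On $(\Omega_0\setminus\Omega)\cap D_m$, therefore, one of the points $t=\theta+i(mL)^{-1/2}$, with integer $|i|\le17L$, has $F(t)/F(\theta)\ge e^{-17}L^3$. By (\ref{eq:evalue}) and Markov's inequality, this has probability $O(L^{-2})p_m(\theta)$. On this event $d^2\le72L/m$. Summing over $m$ proves (c), because $\sum_mp_m(\theta)/m\le E(1/N)+2/n\le3E(1/N)$.
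\end{proof}

\section{Proof of Theorem \ref{thm:upper}(i)}

Put $\alpha=2^{1-K}$, and fix $\gamma\in(0,1)$ with $\gamma(1+\epsilon/2)>1$. The next lemma bounds the accuracy with which any design can aim at the zero set of an envelope.

\begin{lem}\label{lem:aim}
Let $H$ be an $a$-envelope, $\nu=\pm1$, and $H_j=H(N_j,\nu(S_{N_j}-N_j\theta))$. For $1\le i<K$, on the event $a^2n_i\ge1$,
\[
E\big\{(1+|H_{K-1}|)^{-\gamma}e^{\gamma(Z_i^2+\cdots+Z_K^2)/2}\mid\mathcal G_{i-1}\big\}\le c\,(a^2n_i)^{-\gamma\alpha}.
\]
\end{lem}

\begin{proof}
Put $u_j=a^2n_j$. We claim that, for $0<\beta\le\gamma$,
\begin{equation}\label{eq:step}
E\big\{(1+|H_j|)^{-\beta}e^{\gamma Z_j^2/2}\mid\mathcal G_{j-1}\big\}\le c\min\big\{u_j^{-\beta/2},(1+|H_{j-1}|)^{-\beta/2}\big\}.
\end{equation}
The left side is $(1-\gamma)^{-1/2}$ times the expectation of $(1+|H_j|)^{-\beta}$ when $Z_j$ is given the law $\mathcal N(0,1/(1-\gamma))$. By (\ref{eq:env}), $|H_j|\ge\sqrt{u_j}\,|Z_j-z_0|$ for some $\mathcal G_{j-1}$-measurable $z_0$. The new law has a bounded density and $\beta\le\gamma<1$, so the first bound follows.

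If $6u_j\ge1+|H_{j-1}|$, the first bound implies the second. Otherwise, (\ref{eq:env}) gives
\[
|H_j-H_{j-1}|\le2\sqrt{u_j}|Z_j|+2u_j\le Z_j^2+3u_j\le Z_j^2+(1+|H_{j-1}|)/2 .
\]
Hence $1+|H_{j-1}|\le2(1+|H_j|)(1+Z_j^2)$, and the second bound follows again.

Now integrate out $Z_K$. Apply the second bound in (\ref{eq:step}) for $j=K-1,\ldots,i+1$, and the first for $j=i$. Each step halves the exponent, which ends at $\gamma2^{i-K}\ge\gamma\alpha$.
\end{proof}

Write $U=U_K$. By Lemma \ref{lem:screen}(c) it suffices to bound $E(d^2;\Omega)$. Let $i$ be the first index with $w_i\ge1/\ell$, which exists once $\ell\ge K$. Then $v_i\le\ell r$. Let
\[
B=\{G_i(\theta)>\lambda^2\}=\{Z_i^2+\cdots+Z_K^2>\lambda^2\}.
\]
This event is independent of $\mathcal G_{i-1}$, and hence of $n_i$. Also $E\{G_i(\theta);B\}=O(L^{-1/4})$, since $\lambda^2\ge\ell$.

\emph{The main term.} On $\Omega\setminus B$ we have $J\le i$ and $G_i(U)\le G_J(U)\le\lambda^2$. Let $w'_j$, $j\ge i$, be the oracle weights rescaled to sum to one, and $Q'=\sum_{j\ge i}w_j'^2/n_j$. By (\ref{eq:oracle}), $EQ'=r/\sum_{j\ge i}w_j\le r/(1-K/\ell)$. By the Cauchy--Schwarz inequality,
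\[
d\le\sqrt{Q'G_i(U)}+\Big|\sum_{j\ge i}w_j'(\Delta_j-\theta)\Big| .
\]
The last sum has second moment $EQ'$. Thus $E(d^2;\Omega\setminus B)\le(\lambda+1)^2EQ'=\{1+o(1)\}\lambda^2r$. It remains to show that $E(d^2;\Omega\cap B)=o(r)$.

\emph{The case $i=K$.} Either $G_K(U)\le\lambda^2$, or $U$ minimizes $G_K$ over $C$. On $\Omega\cap B$ both alternatives give $G_K(U)\le Z_K^2$, so $d^2\le4Z_K^2/n_K$. The contribution is $O(L^{-1/4})v_K=o(r)$.

\emph{The case $i<K$.} Outcomes with $d^2\le4/n_i$ contribute at most $4v_iP(B)=o(r)$. Classify the other outcomes in $\Omega$ by the triple $(a,m,\nu)$ for which $D_m$ occurs and $a<\nu(U-\theta)\le2a$, where $a$ is an integer power of $2$. By Lemma \ref{lem:screen}(a),
\[
1\le a^2n_i\le36L,\qquad n_i\le m\le72Ln_i .
\]
Given $\mathcal G_{i-1}$, this leaves $O(\ell^2)$ triples. For each, Lemma \ref{lem:screen}(b) requires $|H_{K-1}|\le3\ell$ with $H=H_{a,m,\nu}$. Markov's inequality and Lemma \ref{lem:aim} give
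\[
4a^2P(B,\,|H_{K-1}|\le3\ell\mid\mathcal G_{i-1})\le O(\ell)\,e^{-\gamma\lambda^2/2}\frac{(a^2n_i)^{1-\gamma\alpha}}{n_i}\le\frac{O(\ell)L^{1-\gamma(1+\epsilon/2)}}{n_i},
\]
where we used $\lambda^2/2=(1-\alpha+\epsilon/2)\ell$. The total contribution is $O(\ell^3)L^{1-\gamma(1+\epsilon/2)}v_i=o(r)$. \qed

\section{Proof of Theorem \ref{thm:upper}(ii)}

With unlimited looks, a design can reach the band $|H|\le3\ell$, but the drift prevents it from staying there for long.

\begin{lem}\label{lem:band}
Let $W$ be standard Brownian motion, $H$ an $a$-envelope with $1\le a^2\le72L$, and $\lambda^2=(2+\epsilon)\ell$. For large $n$, uniformly in $a$ and $H$, the probability that there are real numbers $1/(2L)\le k\le s\le1$ with
\[
|H(s,W_s)|\le3\ell\quad\text{and}\quad|W_s-W_{s-k}|>\lambda\sqrt k
\]
is at most $L^{-\epsilon/4}/a^2$.
\end{lem}

\begin{proof}
Put $\eta=1/(L\ell^2)$. Take a union bound over pairs of points in the grid $\eta\mathbb Z$, and use the reflection principle within its cells. This shows that, for an absolute constant $c$, the event
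\[
\mathcal M=\big\{|W_t-W_{t'}|\le c\sqrt{\ell\max(|t-t'|,\eta)}\ \text{ for all }t,t'\in[0,2]\big\}
\]
has probability at least $1-L^{-2}$.

Given $(s,k)$ as in the statement, round $s$ up to $s'\in\eta\mathbb Z$. Round $k$ down to a number $k'=(1+\ell^{-2})^j/(2L)$ with integer $j\ge0$. There are $O(\ell^3)$ possible values of $k'$. Each endpoint of $[s-k,s]$ moves by at most $3k/\ell^2$. On $\mathcal M$, for large $n$, we obtain from (\ref{eq:env})
\begin{equation}\label{eq:round}
|H(s',W_{s'})|\le4\ell,\qquad|W_{s'}-W_{s'-k'}|>(\lambda-1)\sqrt{k'} .
\end{equation}

Fix $k'$, and let $Y\sim\mathcal N(0,k')$ be independent of $W$. By independence of increments, the sum of the probabilities of (\ref{eq:round}) over grid points $s'\in[k',2]$ equals
\[
E\big[\#\{s':|H(s',W_{s'-k'}+Y)|\le4\ell\};\ |Y|>(\lambda-1)\sqrt{k'}\big].
\]
On $\mathcal M$, if two counted points are a distance $z\ge\eta$ apart, (\ref{eq:env}) gives $a^2z/2\le8\ell+2ac\sqrt{\ell z}$. Thus $z=O(\ell/a^2)$, and the count is $O(L\ell^3/a^2)$ for every value of $Y$. Outside $\mathcal M$ the count is $O(1/\eta)$, which adds $o(1)$ to its conditional mean given $Y$. The probability in the lemma is therefore at most
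\[
L^{-2}+O(\ell^6)\,La^{-2}e^{-(\lambda-1)^2/2}=L^{-2}+L^{-\epsilon/2+o(1)}a^{-2}\le L^{-\epsilon/4}a^{-2}.\qedhere
\]
\end{proof}

Write $U=U_\infty$ and assume $EQ<\infty$. By Lemma \ref{lem:screen}(c) and $Q\ge1/N$, we may work on $\Omega$. For $q>0$ define
\[
\tau(q)=\inf\{s\ge0:h_1^2+\cdots+h_{s+1}^2>q\}.
\]
This is a stopping time because the weights are predictable. It is finite exactly when $Q>q$, and then $\tau(q)<N$. Also $\sum_{s\le\tau(q)}h_s^2\le q$. For any $q^*>0$, summing a geometric series gives
\begin{equation}\label{eq:charge}
\sum_{q\in\{2^jq^*:\,j\in\mathbb Z\}}q\,P\{\tau(q)<\infty\}\le2EQ .
\end{equation}
If $Q\ge L/(2N)$, then $d^2\le72Q$. Consider from now on an outcome in $\Omega\cap D_m$ with $Q<L/(2N)$, so that $Q<L/m$.

\emph{Choice of a window.} For $j\ge0$ put $q_j=2^j\ell^{-4}/m$ and $k_j=N-\min\{\tau(q_j),N\}$. Then $k_j=0$ for some $j=O(\ell)$. By the Cauchy--Schwarz inequality,
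\[
\sum_{s\le N-k_0}|h_s|\le\ell^{-2},\qquad\sum_{N-k_j<s\le N-k_{j+1}}|h_s|\le\sqrt{2k_jq_j}.
\]
Since the weights sum to one, there must be a first $j$ with $k_jq_j\ge\ell^{-4}$. Write $k=k_j$ and $q=q_j$ for this index. The outcomes before the last $k$ have total absolute weight $O(1/\ell)$. So $kQ\ge1-O(1/\ell)$, and
\begin{equation}\label{eq:window}
1/k\le\{1+o(1)\}Q,\qquad N/L\le k\le k_0,\qquad\ell^{-4}/q\le k\le L/q .
\end{equation}
The last inequality holds because $k\le m$ and $q<Q<L/m$. Let $B$ be the event that $|\bar X_i-\theta|>\lambda/\sqrt i$ for some integer $i\in[N/L,k_0]$.

\emph{Outside $B$.} Here $\theta\in C_k$, so $U\in C_k$ and $d\le(\lambda+\xi)/\sqrt k$, where $\xi=\sqrt k|\bar X_k-\theta|\le\lambda$. If $\xi\le\ell^{1/4}$, then (\ref{eq:window}) gives $d^2\le\{1+o(1)\}\lambda^2Q$. Otherwise $d^2\le4\lambda^2\ell^4q$, the time $\tau=\tau(q)$ is finite, and
\[
|S_{\tau+i}-S_\tau-i\theta|>\ell^{1/4}\sqrt i\quad\text{for some }i\in[\ell^{-4}/q,L/q].
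\]
For each fixed $q$, this range splits into $O(\ell)$ dyadic blocks. By the Gaussian maximal inequality, the displayed event has conditional probability $O(\ell)e^{-\sqrt\ell/4}$ given the outcomes up to $\tau$. Summing over $q$ by (\ref{eq:charge}), these outcomes contribute $O(\ell^6)e^{-\sqrt\ell/4}EQ=o(1)EQ$.

\emph{On $B$.} If $d^2\le4/m$, then $d^2\le4Q$. Otherwise $a<\nu(U-\theta)\le2a$ for a sign $\nu$ and an integer power $a$ of $2$ with $1\le a^2m\le72L$. For each $m$ there are $O(\ell)$ such pairs.

Fix $(a,m,\nu)$ and condition on the outcomes up to $\tau=\tau(\ell^{-4}/m)$, which is finite on $D_m$. The process $(S_{\tau+i}-S_\tau-i\theta)\nu/\sqrt m$ has the law of $W_{i/m}$. In these coordinates $H_{a,m,\nu}$ becomes an $a\sqrt m$-envelope, with the past absorbed into $f$. The event $B$ and Lemma \ref{lem:screen}(b) imply the event of Lemma \ref{lem:band} with $s=k_0/m$. The conditional contribution of the triple is thus at most $4a^2L^{-\epsilon/4}/(a^2m)$. By (\ref{eq:charge}), the total is
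\[
O(\ell)L^{-\epsilon/4}\sum_m m^{-1}P\{\tau(\ell^{-4}/m)<\infty\}=O(\ell^5)L^{-\epsilon/4}EQ=o(1)EQ .
\]

We have shown that $d^2\le\{1+o(1)\}\lambda^2Q$ outside events that together contribute $o(1)EQ$. \qed

\section{Proofs of Propositions \ref{prop:plug} and \ref{prop:bin}}

\begin{proof}[Proof of Proposition \ref{prop:plug}]
Recall that $w_1=v_2/(v_1+v_2)$, and let $\Phi$ be the standard normal distribution function.

(i) The event $\{0<Z_1\le1,\ Z_2\le-1\}$ has probability above $1/20$. On it, $n_2=n_{min}$ and $\sqrt{n_1}(T_1-\theta)\le-(\sqrt V-1)/2$. Therefore
\[
n_1v_2(T_1)\le1+V\Phi\{-(\sqrt V-1)/2\}\le2,
\]
since the middle expression decreases for $V\ge25$ and is below $1.6$ at $V=25$. So $w_1(T_1)\le2/3$ and $\sqrt{n_1}(U^{T_1}-\theta)\le(2-\sqrt V)/3\le-\sqrt V/5$. The claim follows from $r\le1/n_1$.

(ii) Let $p=\Phi(-\sqrt L)=n^{-1/2+o(1)}$. Then $r\le v_2\le\{1+o(1)\}p$. Conditioning on the first stage shows that the sample mean has MSE at least $E(Z_1^2/4;Z_1>\sqrt L)\ge Lp/4$. Likewise $U^{T_2}$ has MSE at least $E\{w_1(\Delta_1)^2Z_1^2\}$, and $w_1(\Delta_1)\ge\Phi(Z_1-\sqrt L)/2$. Restricting to $0\le Z_1-2\sqrt L/3\le1$ bounds this MSE below by $n^{-2/9-1/9-o(1)}$. Dividing by $p$ gives $n^{1/6-o(1)}$.
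\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bin}]
\emph{Lower bound.} It suffices to treat finite $K$. Take $\pi_1=(1-\theta)/2$ and $\pi_2=(1+\theta)/2$, with $\theta_0=0$ and $\theta_1=-\delta/\sqrt2$. Use the design of Section \ref{sec:design}, with $\Lambda_j$ the exact log likelihood ratio.

Each pair contributes two independent terms $-\log(1+\theta_1\xi)$, where $\xi=\pm1$ has mean $\theta$. Their sum is $O(\delta)$ in absolute value and has variance $\delta^2+O(\delta^4)$. Its mean is $\delta^2/2+O(\delta^4)$ under $\theta_0$ and $-\delta^2/2+O(\delta^4)$ under $\theta_1$.

Appendix A uses (\ref{eq:inc}) only for probabilities of intervals, in stages of size between $\delta^{-2}$ and $O(L\delta^{-2})$. By the Berry--Esseen theorem, these probabilities change by $O(\delta)=o(L^{-\alpha})$. So (\ref{eq:PA}) and the bound on $P_1(A,\Lambda_K<L/2-y)$ remain valid, and the changes of measure are exact. The bounds (\ref{eq:vs}) are multiplied by $\sigma^2\le1/2$, and the squared separation by $1/2$. With $B=\{|U|>\epsilon_n|\theta_1|\}$, the rest of the proof is unchanged.

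\emph{Upper bound.} Use $h_s=w_j/n_j$ in stage $j$, so that $r=\sigma^2EQ\ge0.16\,EQ$. Define $\Omega_0$ and $\tau(q)$ as above. By the inequality of \citet{hoeffding}, $P(\Omega_0^c)\le2n^{-7/2}$. Since $d\le2+3\sqrt L$, this event contributes $o(1/n)$.

On $\Omega_0\cap D_m$, let $\tau=\tau\{1/(4m)\}$ and $k=N-\tau$. The first $\tau$ outcomes have total weight at most $1/2$, so $1/k\le4Q$. If $k<N/L$, then $d^2\le36L/N\le144Q$. If $k\ge N/L$ and $\theta\in C_k$, then $d^2\le4\lambda^2/k\le16\lambda^2Q$.

In the remaining case, put $b=\lceil m/(2L)\rceil$. Among the $m$ outcomes after $\tau$, some block of length $i\ge b$ has centered sum exceeding $\lambda\sqrt i$ in absolute value. Enlarge it to a block of length $i'\le3i$ with endpoints in $\tau+b\mathbb Z$. Some initial centered sum of the enlarged block then exceeds $\lambda\sqrt{i'/12}$ in absolute value. There are $O(L^2)$ enlarged blocks. By the maximal form of Hoeffding's inequality, the conditional probability given the outcomes up to $\tau$ is $O(L^2)e^{-\lambda^2/24}=O(1/L)$. Since $d^2\le72L/m$, (\ref{eq:charge}) bounds the total contribution by $O(1)EQ$. Hence $Ed^2=O(\ell)\,r$, uniformly in $K$.
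\end{proof}

\end{document}
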